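\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress,sort]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Igel}{\textsc{Igel}}
\newcommand{\SRG}{\texttt{SRG}}
\newcommand{\Fq}{\mathbb{F}_q}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\sub}{sub}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Def}{Def}

\title{Exact Expressivity Bounds for Ego-Network and Pattern Counts\\ on Strongly Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ego-network encoding \Igel{} fails to separate Strongly Regular Graphs (SRGs) with equal parameters. We determine how far this failure extends, for all pattern counts and at every level $k\ge3$ of the Weisfeiler-Lehman (WL) hierarchy. On SRGs, a linear combination of pattern counts reduces to a combination of homomorphism counts from graphs of minimum degree at least three. For an explicit family of parameters, we prove that these counts are linearly independent, and that $k$-WL determines the combination exactly when all remaining graphs have treewidth below $k$. It follows that restricting the input to SRGs does not lower the WL level needed to count homomorphisms, induced subgraphs or connected subgraphs. The bound for \Igel{}, which counts stars among the neighbors of a node, extends to forests and to no other pattern. Finally, SRGs on $2^{O(k)}$ nodes separate $k$-WL from $(k+1)$-WL for every $k\geq 3$.
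\end{abstract}

\section{Introduction}

A common way to strengthen a message passing graph neural network is to supply it with precomputed structural features. These may be subgraph counts~\citep{gsn}, homomorphism counts~\citep{lgp}, or statistics of the ego-networks around nodes and edges~\citep{igel,elene}. Strongly Regular Graphs (SRGs) are a standard test for such features. Alvarez-Gonzalez, Kaltenbrunner and G\'omez~\citep[Theorem~1]{igel} proved that their encoding \Igel{} never separates two SRGs with the same parameters. The same holds for 3-WL, and hence for node-based subgraph networks~\citep{frasca}.

Recent work shows that no fixed level of the WL hierarchy separates all SRGs: on $n$ nodes, level $\Theta(\log n)$ is necessary and sufficient in the worst case~\citep{novotny,dbouk,chenli} (see Appendix~\ref{app:related}). These results concern identification up to isomorphism, and they are asymptotic. They do not say whether a \emph{given} feature shares the limitation of \Igel{}, or whether it adds anything on SRGs to a model of a \emph{given} level.

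In this work, we answer both questions for linear combinations of pattern counts. From any graph $H$ of minimum degree at least three, we build SRGs that differ in the count of $H$ but agree on the count of every pattern of smaller treewidth. No WL level is lost in the construction. This turns the upper bound for \Igel{} into a necessary and sufficient criterion, valid at each level $k\ge3$. The logarithmic lower bound is recovered as a special case.

\section{Count Features: Encodings as Combinations of Patterns}\label{sec:features}

Graphs are finite and simple, and $\tw(F)$ is the treewidth of $F$. We write $\hom(F,G)$, $\sub(F,G)$ and $\ind(F,G)$ for the numbers of homomorphisms from $F$ to $G$, subgraphs of $G$ isomorphic to $F$, and induced subgraphs of $G$ isomorphic to $F$. The empty graph has no vertices, treewidth $-1$ and homomorphism count $1$. A \emph{quotient} $F/\pi$ is obtained from a partition $\pi$ of $V(F)$ into independent sets by identifying each part and merging parallel edges.

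We number the WL tests as in~\citep{igel}, so our $k$-WL is the $(k-1)$-dimensional test of~\citep{novotny,dbouk,chenli}. We only use it through the following theorem of Dvo\v{r}\'ak~\citep{dvorak} (see also~\citep{dgr}). For $k\ge2$,
\begin{equation}\label{eq:wl}
G\equiv_{k\text{-WL}}G'\iff \hom(K,G)=\hom(K,G')\ \text{ for all $K$ with }\tw(K)<k.
\end{equation}
We say that $k$-WL \emph{determines} an invariant on a class of graphs if any two $k$-WL equivalent graphs in the class have the same value.

A \emph{count feature} is a finite real combination $f=\sum_F a_F\hom(F,\cdot)$, and the graphs $F$ with $a_F\neq0$ are its \emph{patterns}. These are the graph motif parameters of~\citep{cdm}. They include $\sub(F,\cdot)$, $\ind(F,\cdot)$ and all polynomials in such counts.

\begin{definition}
For $\theta=(n,d,\beta,\gamma)$, the class $\SRG(\theta)$ consists of the $d$-regular graphs on $n$ nodes in which two distinct nodes have $\beta$ common neighbors when they are adjacent, and $\gamma$ otherwise.
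\end{definition}

At depth $\alpha$, \Igel{} describes a node $v$ by a multi-set with one pair for each node $u$ within distance $\alpha$ of $v$. The pair records the distance of $u$ from $v$ and its degree in the subgraph induced by these nodes. In a connected graph of $\SRG(\theta)$, the result for $\alpha=1$ is $(0,d)$ together with $d$ copies of $(1,\beta+1)$. For $\alpha\geq2$ it is $(0,d)$, $d$ copies of $(1,d)$ and $n-d-1$ copies of $(2,d)$. This is the computation behind~\citep[Theorem~1]{igel}.

\subsection{The Reduction Algorithm}

Call a graph \emph{irreducible} if it has no vertex of degree at most two. The empty graph is irreducible, and every other irreducible graph has treewidth at least three.

The adjacency matrix of a graph in $\SRG(\theta)$ satisfies $A^2=\gamma J+(\beta-\gamma)A+(d-\gamma)I$. Let $a$ be a vertex of $F$ of degree at most two, and let $b,b'$ be its neighbors if it has two. Write $[F]$ for the function $\hom(F,\cdot)$ on $\SRG(\theta)$. Summing over the image of $a$ gives the well-known rules
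\begin{equation}\label{eq:rules}
[F]=\begin{cases}
n\,[F-a] & \deg a=0,\\
d\,[F-a] & \deg a=1,\\
\beta\,[F-a] & \deg a=2,\ bb'\in E(F),\\
(\beta-\gamma)[F-a+bb']+\gamma\,[F-a]+(d-\gamma)[(F-a)/bb'] & \deg a=2,\ bb'\notin E(F),
\end{cases}
\end{equation}
where $/bb'$ identifies $b$ and $b'$. Each graph on the right is a minor of $F$ with fewer vertices. Fix a choice of $a$ for each isomorphism type, and apply the rules until only irreducible graphs remain. This gives integer polynomials $R_{F,H}$, indexed by isomorphism types, with
\begin{equation}\label{eq:reduced}
f=\sum_{H\text{ irreducible}}f_H(\theta)\hom(H,\cdot)\ \text{ on }\SRG(\theta),
\qquad f_H=\sum_F a_F R_{F,H}.
\end{equation}
Moreover, $R_{F,H}=0$ unless $H$ is a minor of $F$. In particular, patterns of treewidth at most two reduce to constants. So all graphs in $\SRG(\theta)$ are 3-WL equivalent, and 3-WL determines an invariant on $\SRG(\theta)$ exactly when it is constant there, as \Igel{} is.

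\section{Theoretical Findings}

We first characterize the count features that $k$-WL determines on SRGs. We then apply the characterization to single patterns, to ego-network encodings and to the WL hierarchy.

\subsection{Expressivity: Which Counts Separate Strongly Regular Graphs?}

Some parameter sets admit only one graph, so a converse to the bound for \Igel{} must specify the parameters. We use the following ones.

\begin{definition}\label{def:theta}
For an odd prime $q$ and an integer $m\ge1$, let $N=q^{2m}$, $h=N/q$ and
\[
\theta(q,m)=\big(N^2,\ h(N-1),\ N+h^2-3h,\ h^2-h\big).
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $k\ge3$ and $s\geq 1$, and let $f$ be a count feature whose patterns have at most $s$ edges.
\begin{enumerate}
\item[(a)] Let $\theta$ be arbitrary. If $f_H(\theta)=0$ for all irreducible $H$ with $\tw(H)\ge k$, then $k$-WL determines $f$ on $\SRG(\theta)$.
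\item[(b)] Let $\theta=\theta(q,m)$ with $m\ge2(q-1)s$. If $f_H(\theta)\ne0$ for some irreducible $H$ with $\tw(H)\ge k$, then there are $G,G'\in\SRG(\theta)$ with
\[
G\equiv_{k\text{-WL}}G'\qquad\text{and}\qquad f(G)\ne f(G').
\]
\end{enumerate}
\end{theorem}

Part (a) is immediate from \eqref{eq:wl} and \eqref{eq:reduced}. Our contribution is part (b), proved in Appendices~\ref{app:construction}--\ref{app:proof}. At each depth, all nodes of $G$ and $G'$ have the same \Igel{} encoding. The two graphs therefore remain $k$-WL equivalent when these encodings are added as node attributes.

\medskip\noindent\textbf{--- A basis for counts.} The case $k=3$ shows that the rules \eqref{eq:rules} account for every linear relation among small pattern counts.

\begin{corollary}\label{cor:basis}
Let $m\ge2(q-1)s$. On $\SRG(\theta(q,m))$, the functions $\hom(H,\cdot)$ with $H$ irreducible and $|E(H)|\le s$ form a basis of the count features whose patterns have at most $s$ edges.
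\end{corollary}

\begin{proof}
They span by \eqref{eq:reduced}. If $f=\sum_H a_H\hom(H,\cdot)$ vanishes on the class, then Theorem~\ref{thm:main}(b) with $k=3$ gives $a_H=f_H=0$ for all non-empty $H$. The class is non-empty by Lemma~\ref{lem:srg}, so the constant term is zero too.
\end{proof}

\subsection{Consequences for Encodings}

\textbf{--- Single patterns.} For the usual ways of counting a pattern, the criterion takes a simple form (see Appendix~\ref{app:patterns} for the proof).

\begin{corollary}\label{cor:patterns}
Let $k\ge3$. On the class of all SRGs, $k$-WL determines
\begin{enumerate}
\item[(i)] $\hom(F,\cdot)$ if and only if $\tw(F)<k$;
\item[(ii)] $\ind(F,\cdot)$ if and only if $|V(F)|\le k$;
\item[(iii)] $\sub(F,\cdot)$, for connected $F$, if and only if all quotients of $F$ have treewidth below $k$.
\end{enumerate}
If $\tw(F)\ge k$, the failure in (i) is witnessed by two SRGs with equal parameters on $3^{16|E(F)|}$ nodes.
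\end{corollary}

These are the same thresholds as on arbitrary graphs~\citep{neuen,lanzinger}. For these tasks, SRGs are thus worst-case inputs at every level $k\geq 3$.

\medskip\noindent\textbf{--- Relationship to \Igel{}.} Let $F$ be non-empty and $r\ge1$. For each ordered $r$-clique of $G$, count the homomorphisms from $F$ into the subgraph induced by the common neighbors of the clique. Let $e^r_F(G)$ be the multi-set of these numbers. For $r=1$ this encodes the ego-networks of depth one. For $r=2$ it encodes their intersections along edges, which are the subgraphs used in~\citep{elene}.

\begin{corollary}\label{cor:ego}
For $k\ge3$, $k$-WL determines $e^r_F$ on SRGs if and only if $\tw(F)+r<k$. In particular, $e^1_F$ depends only on the parameters of an SRG if and only if $F$ is a forest.
\end{corollary}

\begin{proof}
Let $F_j$ consist of $j$ disjoint copies of $F$ and an $r$-clique joined to all their vertices. The $j$-th power sum of $e^r_F(G)$ is $\hom(F_j,G)$. A universal vertex raises treewidth by exactly one, so $\tw(F_j)=\tw(F)+r$ for $j\ge1$, while $\tw(F_0)=r-1$. If $\tw(F)+r<k$, then $k$-WL determines all power sums, and hence the multi-set. Otherwise it does not determine the first power sum, by Corollary~\ref{cor:patterns}(i).
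\end{proof}

At depth one, \Igel{} is equivalent to the degree multi-set of the subgraph induced by the neighbors of a node, and so to the homomorphism counts of stars in that subgraph. Its upper bound is the case of stars in Corollary~\ref{cor:ego}. The bound persists for all forests and fails for each pattern that contains a cycle. At larger depths, the ego-network in a connected SRG is the whole graph, and Corollary~\ref{cor:patterns} applies.

\medskip\noindent\textbf{--- Every level is needed.} The logarithmic lower bound of~\citep{novotny,dbouk,chenli} can be realized with any prescribed separating level.

\begin{corollary}\label{cor:levels}
For every $k\ge3$, there are two SRGs with equal parameters on $2^{O(k)}$ nodes that are $k$-WL equivalent but not $(k+1)$-WL equivalent.
\end{corollary}

\begin{proof}
Bounded-degree expanders have treewidth linear in their order~\citep{grohemarx}, so some graph with $O(k)$ edges has treewidth at least $k$. Deleting a vertex lowers treewidth by at most one, so it has a subgraph $F$ of treewidth exactly $k$. Apply Corollary~\ref{cor:patterns}(i) and \eqref{eq:wl}.
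\end{proof}

The size is optimal up to the constant in the exponent, because $O(\log n)$-WL identifies every SRG on $n$ nodes~\citep{novotny,dbouk}.

\section{Conclusions}

We extended the upper bound for \Igel{} on SRGs to an exact criterion for count features at every WL level $k\geq 3$. The identity for $A^2$ removes pattern vertices of degree at most two, and for our parameters the treewidth of what remains decides the level. The witnesses are too large to serve as benchmarks, and we do not improve the constant in the logarithmic lower bound of~\citep{dbouk}. Theorem~\ref{thm:main} also applies to subgraph counts of disconnected patterns, but we have proved the closed form in Corollary~\ref{cor:patterns}(iii) only for connected ones.

\appendix

\section{Relation with Previous Works}\label{app:related}

The \textbf{WL level needed to identify SRGs} was shown to be $\Theta(\log n)$ by Novotn\'y~\citep{novotny} and by Dbouk, Germany, Mouawad and Najem~\citep{dbouk}. Chen and Li~\citep{chenli} also proved the lower bound. The examples of~\citep{novotny,chenli} are Latin square graphs of groups, in which an inconsistent linear system is hidden from observations of low rank. Those of~\citep{dbouk} come from affine designs, have $\beta=\gamma$, and require level $(\frac14+o(1))\log_2n$. We also use affine designs and a rank bound. The difference is that our graphs encode a prescribed pattern, and that our rank bound (Lemma~\ref{lem:rank}) has no additive or multiplicative loss.

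\textbf{Pattern counts in SRGs} have been studied through linear relations among them~\citep{kovacikova}. The rules \eqref{eq:rules} are not ours and appear, for example, in~\citep{liao}. Arvind et al.~\citep{arvind} and Fuhlbr\"uck et al.~\citep{fkv} identify counts that the parameters determine, and the Rook and Shrikhande graphs provide counterexamples for particular small patterns~\citep{arvind,elene}. We know of no earlier converse for general patterns, even for $k=3$.

On \textbf{arbitrary graphs}, the thresholds of Corollary~\ref{cor:patterns} are due to Neuen~\citep{neuen} and to Lanzinger and Barcel\'o~\citep{lanzinger}. They rest on the graphs of Cai, F\"urer and Immerman~\citep{cfi} and on Roberson's analysis of their homomorphism counts by linear systems~\citep{roberson}. Those witnesses are not strongly regular. From this line of work we take the linear system attached to a pattern and the use of cops-and-robber strategies to analyze it.

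The \textbf{construction of SRGs} from affine designs and a Steiner system is due to Wallis~\citep{wallis}, and was developed by Fon-Der-Flaass~\citep{fdf} and Muzychuk~\citep{muzychuk}. Lemma~\ref{lem:srg} is an instance of it. Our contribution there is the choice of lines and directions.

\section{Strongly Regular Graphs Built from a Pattern}\label{app:construction}

Throughout Appendices~\ref{app:construction}--\ref{app:hidden}, fix an irreducible graph $H$, an odd prime $q$, and a positive integer $m\ge2(q-1)|E(H)|$. Let $N$ and $h$ be as in Definition~\ref{def:theta}.

\medskip\noindent\textbf{--- Vectors.} Orient the edges of $H$. Enlarge each edge $e=ij$ to a $q$-set $B_e$ by adding $q-2$ \emph{new} elements, different for different edges, and let $Y=\bigcup_eB_e$. For $u\in B_e$, let $\sigma_{u,e}\in\Fq$ be $1$ if $u$ is the tail of $e$, $-1$ if it is the head, and $0$ if it is new.

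For $u\in Y$, let $\Xi_u$ be the $\Fq$-space generated by symbols $\xi_{u,e}$, one for each $e$ with $u\in B_e$. If $u$ is new, there is one generator and no relation. If $u=i\in V(H)$, we impose the single relation
\begin{equation}\label{eq:relation}
\sum_{e\ni i}\sigma_{i,e}\,\xi_{i,e}=0 .
\end{equation}
This relation has at least three terms. So for each $u$, the vectors $\xi_{u,e}$ are non-zero and pairwise non-parallel. The space $\bigoplus_{u\in Y}(\Fq u\oplus\Xi_u)$ has dimension $\sum_i\deg i+2(q-2)|E(H)|=2(q-1)|E(H)|$. Embed it in a space $L$ of dimension $m$. In particular, $Y$ is now a set of linearly independent vectors in $L$.

\medskip\noindent\textbf{--- Lines.} For $e=ij$, the $q-2$ other points of the affine line through $i$ and $j$ are combinations of $i$ and $j$ with both coefficients non-zero. They lie outside $V(H)$ and differ for different edges. Hence some permutation of the set $L$ fixes $V(H)$ pointwise and maps this line to $B_e$ for every $e$. Let $\mathcal B$ consist of the images of all affine lines of $L$. Then $\mathcal B$ contains every $B_e$, any two points lie in exactly one member of $\mathcal B$, and each point lies in $M=(q^m-1)/(q-1)$ members.

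Let $\Omega=L\times L$, so that $|\Omega|=N$, and write $\bar p$ for the first coordinate of $p\in\Omega$. We define three kinds of \emph{lines} in $\Omega$:
\begin{itemize}
\item \emph{oblique}: the affine lines with direction $(v,w)$, where $v\ne0$ and $w\ne0$;
\item \emph{vertical}: the affine lines with direction $(0,w)$, where $w\neq0$;
\item \emph{horizontal}: the sets $B\times\{w\}$ with $B\in\mathcal B$ and $w\in L$.
\end{itemize}
Each line has $q$ points, and any two points lie on exactly one line. The lines $B_e\times\{w\}$ are called \emph{special}.

\medskip\noindent\textbf{--- Directions.} We assign a non-zero vector $\psi(p,\ell)\in\Omega$ to each line $\ell$ and each $p\in\ell$. If $\ell$ is oblique, use one direction vector of $\ell$ for all $p\in\ell$. At a point $p=(u,w)$, this leaves $M$ horizontal lines, $M$ vertical lines, and the $2M$ one-dimensional subspaces of $L\times0$ and $0\times L$. We match them by choices that depend on $u$ but not on $w$:
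\begin{itemize}
\item a special line $B_e\times\{w\}$ receives $(\xi_{u,e},0)$;
\item the other horizontal lines $B\times\{w\}$ receive pairwise non-parallel vectors in $0\times L$, each depending only on $u$ and $B$;
\item the vertical lines receive generators of the $M$ unused subspaces, each depending only on $u$ and on the parallel class of the line.
\end{itemize}
The assignment has two properties.
\begin{enumerate}
\item[(P1)] For each $p$, the map $\ell\mapsto\Fq\psi(p,\ell)$ is a bijection from the lines through $p$ to the one-dimensional subspaces of $\Omega$.
\item[(P2)] If $\ell$ is not special, then $\bar p\wedge\overline{\psi(p,\ell)}\in\bigwedge^2L$ is the same for all $p\in\ell$.
\end{enumerate}
Property (P1) holds by construction. For (P2), on an oblique line we have $(u+tv)\wedge v=u\wedge v$. On a vertical line both factors are constant. On a horizontal line that is not special, the second factor is zero.

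\medskip\noindent\textbf{--- Graphs.} A \emph{twist} $g$ assigns an element $g(p,\ell)\in\Fq$ to each line $\ell$ and each $p\in\ell$. The graph $G_g$ has node set $\Omega\times\Omega^*$, where $\Omega^*$ is the dual space. The \emph{value} of a node $(p,x)$ on a line $\ell\ni p$ is
\[
x(\psi(p,\ell))+g(p,\ell).
\]
Two nodes $(p,x)$ and $(p',x')$ are adjacent if $p\ne p'$ and they have the same value on the line through $p$ and $p'$.

\begin{lemma}\label{lem:srg}
$G_g\in\SRG(\theta(q,m))$ for every twist $g$.
\end{lemma}

\begin{proof}
There are $N^2$ nodes. A node over $p$ has $N/q=h$ neighbors over each other point, so its degree is $h(N-1)$.

Take two nodes over distinct points $p,p'$ of a line $\ell$. A common neighbor over $p''\notin\ell$ must satisfy two linear conditions, which are independent by (P1). These points contribute $(N-q)N/q^2=h^2-h$ common neighbors. Each of the $q-2$ other points of $\ell$ contributes $h$ if the two nodes are adjacent, and none otherwise. The totals are $N+h^2-3h$ and $h^2-h$.

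Now take distinct nodes $(p,x)$ and $(p,x')$, which are non-adjacent. Their values agree on the lines $\ell$ with $(x-x')(\psi(p,\ell))=0$. By (P1) there are $(h-1)/(q-1)$ such lines. They contain $h-1$ points other than $p$. Each of these carries $h$ common neighbors, and no other point carries any. The total is again $h^2-h$.
\end{proof}

\section{Homomorphism Counts as Character Sums}\label{app:fourier}

Let $K$ be a graph. Call $\varphi:V(K)\to\Omega$ \emph{proper} if $\varphi(a)\ne\varphi(b)$ for every edge $ab$, and then let $\ell_{ab}$ be the line through these two points. A \emph{stress} on $K$ is a proper map $\varphi$ together with weights $\omega_{ab}=-\omega_{ba}\in\Fq$ on the ordered edges, such that
\begin{equation}\label{eq:equilibrium}
\sum_{b:\,ab\in E(K)}\omega_{ab}\,\psi(\varphi(a),\ell_{ab})=0\qquad\text{for all }a\in V(K).
\end{equation}
Its \emph{load} $z$ assigns to each pair $(p,\ell)$ the sum of $\omega_{ab}$ over the ordered edges $(a,b)$ with $\varphi(a)=p$ and $\ell_{ab}=\ell$. Put $\langle z,g\rangle=\sum_{p\in\ell}z(p,\ell)g(p,\ell)$, summed over all incident pairs, and fix a non-trivial additive character $\chi$ of $\Fq$. As $q$ is prime, $\chi(1)\neq1$.

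\begin{lemma}\label{lem:fourier}
For every graph $K$ and every twist $g$,
\[
\hom(K,G_g)=N^{|V(K)|}q^{-|E(K)|}\sum_{(\varphi,\omega)}\chi(\langle z,g\rangle),
\]
where the sum is over the stresses on $K$ and $z$ is the load of $(\varphi,\omega)$.
\end{lemma}

\begin{proof}
A map $a\mapsto(\varphi(a),x_a)$ is a homomorphism exactly when $\varphi$ is proper and, for each edge $ab$, the values $t$ and $t'$ of the images of $a$ and $b$ on $\ell_{ab}$ agree. The indicator of $t=t'$ is $q^{-1}\sum_{\omega_{ab}}\chi(\omega_{ab}t+\omega_{ba}t')$. Multiply these expressions over all edges. The terms involving $g$ give $\chi(\langle z,g\rangle)$. The sum over $x_a\in\Omega^*$ gives $N$ if \eqref{eq:equilibrium} holds at $a$, and $0$ otherwise.
\end{proof}

Define $z^*$ by $z^*((u,0),B_e\times\{0\})=\sigma_{u,e}$, with all other entries zero. Let $\nu(K)$ be the number of stresses on $K$ with load $z^*$.

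\begin{lemma}\label{lem:unique}
$\nu(H)>0$. If $K$ is irreducible, $|E(K)|\le|E(H)|$ and $\nu(K)>0$, then $K\cong H$.
\end{lemma}

\begin{proof}
Set $\varphi(i)=(i,0)$ and $\omega_{ij}=\sigma_{i,e}$ for $e=ij$. By \eqref{eq:relation} this is a stress on $H$, and its load is $z^*$.

Conversely, take a stress on $K$ with load $z^*$. Each of the $|E(H)|$ lines $B_e\times\{0\}$ has a non-zero load, so it equals $\ell_{ab}$ for some edge of $K$. Since $|E(K)|\le|E(H)|$, exactly one edge of $K$ lies over each $e$, and $K$ has no further edges. The edge over $e=ij$ must have its ends at $(i,0)$ and $(j,0)$, with weights $\sigma_{i,e}$ and $\sigma_{j,e}$.

No vertex $a$ of $K$ is isolated, so $\varphi(a)=(i,0)$ for some $i\in V(H)$. Then \eqref{eq:equilibrium} says that a non-empty part of the sum \eqref{eq:relation} vanishes. Every relation in $\Xi_i$ is a multiple of \eqref{eq:relation}, so this part is the whole sum. Thus $a$ is an end of the edge over $e$ for every $e\ni i$, and it is the only vertex over $(i,0)$. Hence $\varphi$ induces an isomorphism from $K$ to $H$.
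\end{proof}

\section{Patterns of Smaller Treewidth Do Not See the Twist}\label{app:hidden}

Consider arrays $y=(y_{u,e})$ over $\Fq$, indexed by the pairs with $u\in B_e$. Put
\[
\xi_u(y)=\sum_{e:\,u\in B_e}y_{u,e}\,\xi_{u,e},\qquad
\Def(y)=\{u\in Y:\xi_u(y)\ne0\},\qquad
T(y)=\sum_{u\in Y}u\wedge\xi_u(y).
\]
We call the elements of $\Def(y)$ the \emph{defects} of $y$. For a subspace $U\le L$, let $U\wedge L$ be the span of all $v\wedge v'$ with $v\in U$ and $v'\in L$. The next lemma bounds the defects of a whole family at once, and this is the reason that no WL level is lost.

\begin{lemma}\label{lem:rank}
If $T(y_1),\dots,T(y_r)\in U\wedge L$, then $|\Def(y_1)\cup\dots\cup\Def(y_r)|\le\dim U$.
\end{lemma}

\begin{proof}
Let $S$ be the union. Extend scalars to the rational function field $\Fq(t_1,\dots,t_r)$ and put $y=\sum_jt_jy_j$. Then $\xi_u(y)\ne0$ exactly for $u\in S$. The $2|S|$ vectors $u$ and $\xi_u(y)$ with $u\in S$ lie in different direct summands, so they are linearly independent. The skew-symmetric matrix of $T(y)$ therefore has rank $2|S|$. On the other hand, $T(y)=\sum_jv_j\wedge v_j'$ for a basis $(v_j)$ of $U$ and suitable vectors $v_j'$, so its rank is at most $2\dim U$.
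\end{proof}

\begin{lemma}\label{lem:hidden}
Let $3\le k\le\tw(H)$. There is a twist $c$ with $\langle z^*,c\rangle=1$ such that $\langle z,c\rangle=0$ whenever $z$ is the load of a stress on a graph of treewidth below $k$.
\end{lemma}

\begin{proof}
By the theorem of Seymour and Thomas~\citep{st}, a graph of treewidth at least $k$ has a haven of order $k+1$. So we can choose a component $C(X)$ of $H-X$ for each $X\subseteq V(H)$ with $|X|\le k$, such that $C(X')\subseteq C(X)$ whenever $X\subseteq X'$. Fix a vertex $i_0\in C(\emptyset)$ and an edge $e_0\ni i_0$. Define
\[
c\big((i_0,w),B_{e_0}\times\{w\}\big)=\sigma_{i_0,e_0}\quad\text{for all }w\in L,
\]
with all other entries zero. Then $\langle z^*,c\rangle=\sigma_{i_0,e_0}^2=1$.

\medskip\noindent\textbf{--- Step 1: a locally additive function.} Call $y$ \emph{balanced} if $\sum_{u\in B_e}y_{u,e}=0$ for every $e$. Let $X(y)\subseteq V(H)$ be obtained from $\Def(y)$ by replacing each new element of a set $B_e$ with the tail of $e$.

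Let $y$ be balanced. For $i\in V(H)\setminus X(y)$ we have $\xi_i(y)=0$, so there is a scalar $\eta_i$ with $y_{i,e}=\eta_i\sigma_{i,e}$ for all $e\ni i$. If both ends of $e=ij$ lie outside $X(y)$, then no new element $u$ of $B_e$ is a defect, so $y_{u,e}=0$ for all of them. Balance then gives $y_{i,e}+y_{j,e}=0$, that is, $\eta_i=\eta_j$. Hence $\eta$ is constant on each component of $H-X(y)$.

If $|\Def(y)|\le k$, let $\rho(y)$ be this constant on $C(X(y))$. By monotonicity of $C$,
\begin{equation}\label{eq:rho}
\rho(y)=\sigma_{i,e}\,y_{i,e}\qquad\text{whenever }X(y)\subseteq X,\ |X|\le k,\ i\in C(X),\ e\ni i .
\end{equation}
Suppose that balanced arrays $y_1,\dots,y_r$ satisfy $|\bigcup_j\Def(y_j)|\le k$. Every defect of their sum lies in this union. So \eqref{eq:rho} applies to all of them and to their sum, with $X=\bigcup_jX(y_j)$ and with the same $i$ and $e$. This gives
\begin{equation}\label{eq:additive}
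\rho(y_1+\dots+y_r)=\rho(y_1)+\dots+\rho(y_r).
\end{equation}

\noindent\textbf{--- Step 2: arrays from sets of edges.} Fix a stress $(\varphi,\omega)$ with load $z$ on a graph $K$ with $\tw(K)<k$. For $D\subseteq E(K)$, let $y(D)_{u,e}$ be the sum of $\omega_{ab}$ over the ordered edges $(a,b)$ such that $ab\in D$, $\overline{\varphi(a)}=u$, and $\ell_{ab}=B_e\times\{w\}$ for some $w$. The array $y(D)$ is balanced because $\omega_{ab}=-\omega_{ba}$, and it is additive over disjoint unions. We claim that
\begin{equation}\label{eq:boundary}
T(y(D))=\sum_{a\in V(K)}\overline{\varphi(a)}\wedge\Big(\sum_{b:\,ab\in D}\omega_{ab}\,\overline{\psi(\varphi(a),\ell_{ab})}\Big).
\end{equation}
Indeed, the edges on special lines contribute exactly $T(y(D))$ to the right side. For any other edge, the contributions of its two ends cancel by (P2).

Let $\partial D$ be the set of vertices incident both with $D$ and with $E(K)\setminus D$. For $a\notin\partial D$, the inner sum in \eqref{eq:boundary} is empty or vanishes by \eqref{eq:equilibrium}. So if $\partial D\subseteq Z$, then $T(y(D))\in U\wedge L$, where $U$ is spanned by the vectors $\overline{\varphi(a)}$ with $a\in Z$. Lemma~\ref{lem:rank} now gives
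\begin{equation}\label{eq:few}
\Big|\bigcup_{D:\ \partial D\subseteq Z}\Def(y(D))\Big|\le|Z|\qquad\text{for all }Z\subseteq V(K).
\end{equation}

If $D$ is a single edge, then $y(D)$ is either zero or has two non-zero entries, at distinct elements of one set $B_e$. In the second case both elements are defects, since every $\xi_{u,e}$ is non-zero. In both cases $y(D)$ vanishes at every vertex of $H$ outside $X(y(D))$, and so $\rho(y(D))=0$.

\medskip\noindent\textbf{--- Step 3: induction over a tree decomposition.} Take a rooted tree decomposition of $K$ with bags $Z_\tau$ of size at most $k$. Assign each edge to one tree node whose bag contains both its ends. Let $D_\tau$ be the set of edges assigned to $\tau$ or to its descendants.

The set $D_\tau$ is the disjoint union of the single edges assigned to $\tau$ and the sets $D_{\tau'}$ for the children $\tau'$ of $\tau$. Each of these pieces has its boundary in $Z_\tau$. This is clear for the single edges. A vertex of $\partial D_{\tau'}$ lies in a bag inside the subtree of $\tau'$ and in a bag outside it, and hence in $Z_\tau$. By \eqref{eq:few}, the pieces have at most $k$ defects in total, so \eqref{eq:additive} applies. Induction from the leaves gives $\rho(y(D_\tau))=0$ for all $\tau$.

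At the root, $D_\tau=E(K)$. Its boundary is empty, so $y(E(K))$ has no defects by \eqref{eq:few}. Using \eqref{eq:rho} with $X=\emptyset$, we obtain
\[
0=\rho(y(E(K)))=\sigma_{i_0,e_0}\,y(E(K))_{i_0,e_0}=\langle z,c\rangle.\qedhere
\]
\end{proof}

\section{Proof of Theorem 1}\label{app:proof}

\begin{proof}
Only part (b) remains. Among the irreducible graphs with $f_H(\theta)\ne0$ and $\tw(H)\ge k$, choose $H$ with the most edges. It is a minor of a pattern of $f$, so $|E(H)|\le s$ and the construction of Appendix~\ref{app:construction} applies. Let $c$ be the twist from Lemma~\ref{lem:hidden}.

For every $g$, the graphs $G_g$ and $G_{g+c}$ lie in $\SRG(\theta)$ by Lemma~\ref{lem:srg}. By Lemmas~\ref{lem:fourier} and~\ref{lem:hidden}, they have the same homomorphism counts from all graphs of treewidth below $k$. They are therefore $k$-WL equivalent by \eqref{eq:wl}.

Expand the function $g\mapsto f(G_{g+c})-f(G_g)$ in the characters $g\mapsto\chi(\langle z,g\rangle)$ of the group of twists. By \eqref{eq:reduced} and Lemma~\ref{lem:fourier}, its coefficient at $z^*$ is
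\[
(\chi(1)-1)\sum_{K\text{ irreducible}}f_K(\theta)\,N^{|V(K)|}q^{-|E(K)|}\,\nu(K).
\]
If $\tw(K)<k$, then $\nu(K)=0$ by Lemma~\ref{lem:hidden}, because $\langle z^*,c\rangle\ne0$. If $\tw(K)\ge k$, $f_K(\theta)\ne0$ and $K\not\cong H$, then $|E(K)|\le|E(H)|$, so $\nu(K)=0$ by Lemma~\ref{lem:unique}. Only the term $K=H$ remains, and it is non-zero. Distinct characters are linearly independent, so $f(G_{g+c})\ne f(G_g)$ for some $g$.
\end{proof}

\subsection{Reduced Coefficients of Single Patterns}\label{app:patterns}

For a graph $F$, let $F^\circ$ be the irreducible graph reached by always following the first term in \eqref{eq:rules}. In each such step $F\to F'$, the neighbors of the removed vertex form a clique of size at most two in $F'$. A tree decomposition of $F'$ thus extends to $F$ by adding one bag of size at most three. Since $F'$ is a minor of $F$, we get $\tw(F')\le\tw(F)\le\max(\tw(F'),2)$. Consequently,
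\begin{equation}\label{eq:tw}
\tw(F^\circ)=\tw(F)\qquad\text{if }\tw(F)\ge3 .
\end{equation}
We also use the standard inversion formulas (see~\citep{cdm}). With $\operatorname{inj}(F,\cdot)=|\mathrm{Aut}(F)|\sub(F,\cdot)$, they read
\begin{align}
\operatorname{inj}(F,\cdot)&=\sum_\pi(-1)^{|V(F)|-|\pi|}\prod_{S\in\pi}(|S|-1)!\ \hom(F/\pi,\cdot),\label{eq:inj}\\
|\mathrm{Aut}(F)|\ind(F,\cdot)&=\sum_{F'}(-1)^{|E(F')|-|E(F)|}\operatorname{inj}(F',\cdot).\label{eq:ind}
\end{align}
Here $\pi$ runs over the partitions of $V(F)$ into independent sets, and $F'$ over the supergraphs of $F$ on $V(F)$.

\begin{proof}[Proof of Corollary~\ref{cor:patterns}]
The three conditions are sufficient on all graphs, by \eqref{eq:wl}, \eqref{eq:inj} and \eqref{eq:ind}. For necessity, we verify the hypothesis of Theorem~\ref{thm:main}(b).

\medskip\noindent\textbf{--- (i) Homomorphisms.} Let $\tw(F)\ge k$ and $\theta=\theta(3,4|E(F)|)$, so that $n=3^{16|E(F)|}$. All coefficients in \eqref{eq:rules} are positive, since $\beta-\gamma=N-2h=h$ and $d-\gamma=h(N-h)$. Hence $R_{F,F^\circ}(\theta)>0$, and $\tw(F^\circ)\ge k$ by \eqref{eq:tw}.

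\medskip\noindent\textbf{--- (ii) Induced subgraphs.} Let $t=|V(F)|>k$. By \eqref{eq:inj} and \eqref{eq:ind}, the patterns of $f=\ind(F,\cdot)$ have at most $t$ vertices, and the complete graph $K_t$ has coefficient $\pm1/|\mathrm{Aut}(F)|$. The graph $K_t$ is irreducible and is not a minor of any other pattern. So $f_{K_t}$ is a non-zero constant, and $\tw(K_t)=t-1\ge k$.

\medskip\noindent\textbf{--- (iii) Connected subgraphs.} Let $f=\operatorname{inj}(F,\cdot)$. Among the quotients of $F$ of treewidth at least $k$, let $Q$ have the largest number $t$ of vertices. Put $H=Q^\circ$, so that $\tw(H)\ge k$ by \eqref{eq:tw}.

Treat $N$ and $h$ in Definition~\ref{def:theta} as independent variables. Let $\Phi(K)$ be the number of vertices of $K$ plus its number of components. The six terms in \eqref{eq:rules} behave as follows.
\[
\begin{array}{l|cccccc}
\text{coefficient} & n & d & \beta & \beta-\gamma & \gamma & d-\gamma\\ \hline
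\text{leading term in }N & N^2 & hN & N & N & h^2-h & hN\\
\text{decrease of }\Phi & 2 & 1 & 1 & 1 & 0\text{ or }1 & 2
\end{array}
\]
In each column, the degree in $N$ is at most the decrease of $\Phi$. Equality holds in the first four columns, which are the steps leading from $K$ to $K^\circ$. Hence $R_{K,H}$ has degree at most $\Phi(K)-\Phi(H)$ in $N$. At $h=2$, its coefficient of $N^{\Phi(K)-\Phi(H)}$ is non-negative, and it is positive if $H=K^\circ$.

A quotient $K$ of $F$ with $R_{K,H}\ne0$ has $H$ as a minor, so it has treewidth at least $k$ and at most $t$ vertices. It is connected, so $\Phi(K)=|V(K)|+1$. Therefore only quotients with exactly $t$ vertices contribute to the coefficient of $N^{t+1-\Phi(H)}$ in $f_H$. They all have the same sign in \eqref{eq:inj}, and the contribution of $Q$ is non-zero at $h=2$. So $f_H$ is a non-zero polynomial in $N$ and $h$.

The substitution $N=qh$ keeps distinct monomials distinct, and so gives a non-zero polynomial in $q$ and $h$. Choose an odd prime $q$ for which it is a non-zero polynomial in $h$. It does not vanish at $h=q^{2m-1}$ once $m$ is large. Thus $f_H(\theta(q,m))\ne0$ for all large $m$, as required.
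\end{proof}

\end{document}
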